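# Worst-Case Spectral Peaks of Dense Line Spectra: Sharp Limits for Threshold Initialization and Grid Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DMRA method of Han, Zeng, Li and Li begins by keeping the DFT bins whose share of the signal energy exceeds a constant divided by the prior sparsity. We determine what share the largest bin is guaranteed to have. The signal consists of $M$ noiseless samples of at most $S\le M$ sinusoids, with arbitrary complex gains and frequencies at least $\mu\in[0,1]$ bins apart. On every refined grid, the guaranteed share is of order $1/\min\{M,S+(1-\mu)S^2\}$. The same holds on the canonical grid if $\mu=1$ or $\mu\le1-S^{-1/2}$. For fixed $\mu<1$, as $S\to\infty$ and $M/S^2\to\infty$, we find the exact constants. With $\beta=\frac{\pi\mu}{2}\cot\frac{\pi\mu}{2}$, the share is asymptotic to $2/(\beta S^2)$ on the canonical grid and to $4/(\beta S^2)$ on every refined grid, including the continuum. In this regime the prior sparsity must be quadratic in $S$ to guarantee a nonempty initialization, and refinement improves the worst case by exactly a factor of two.

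## I. Introduction

Line spectrum estimation is a basic task in array processing, spectral analysis and channel estimation. Many fast estimators start from the large values of the periodogram and then refine the corresponding frequencies. NOMP [3] searches an oversampled grid. DMRA [1], which is designed for clusters below the Rayleigh limit, thresholds the canonical DFT and refines the grid around the bins that survive.

The signal-dependent part of the DMRA threshold is $\gamma_aE/S^{\rm pri}$. Here $E$ is the total energy, $\gamma_a$ is a constant, and the prior sparsity $S^{\rm pri}$ is taken in [1] to be a small multiple of the number $S$ of atoms. This presumes that $S$ sinusoids produce a bin with energy of order $E/S$. For one sinusoid, the guaranteed share tends to the classical scalloping factor $4/\pi^2$ [2]. We study the corresponding quantity for $S$ sinusoids.

Two lines of earlier work bear on the question. The first bounds the smallest singular value of a Vandermonde matrix [4], [5]. For the continuous periodogram, this gives a share of order $1/S$ when the separation exceeds one bin by a fixed margin. Below one bin, the resulting bound is exponentially small in the cluster size.

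The second line assumes no separation [6]. Chen and Price [7] confined a filtered $S$-sparse signal to within $\widetilde O(S^3)$ bins of its frequencies. They also used polynomials concentrated at an end of the window to show that a spread of about $S^2$ bins is unavoidable. Zhang [8] improved the accuracy of cluster location to $O(S^2)$ bins, and Cai et al. [9] use filters of nearly quadratic bandwidth. The scale $S^2$ also occurs in Nikolskii inequalities for exponential sums [10]. Up to logarithms, these continuous-time results point to a peak share of $S^{-2}$ for one narrow cluster, and of $S^{-3}$ if each frequency is given its own band. They do not determine the worst-case peak or its dependence on separation and grid.

Our contributions are the following.

1. **Dense clusters with flat spectra.** We construct equispaced clusters, with any fixed spacing below one bin, whose periodogram is uniformly small. For large $S$ and $M/S$, they make the DMRA initialization empty when $S^{\rm pri}=O(S)$.
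2. **Sharp constants.** For fixed $\mu<1$, $S\to\infty$ and $M/S^2\to\infty$, we prove that our examples are asymptotically the worst signals. Twofold refinement doubles the guaranteed peak, and further refinement adds nothing to leading order.
3. **Transition at the Rayleigh limit.** On refined grids we find the order of the worst case for all $S\le M$ and $0\le\mu\le1$. On every grid, the share is of order $1/S$ at a separation of exactly one bin.

The proofs use potential theory. Controlling logarithmic integrals by values on a grid is a theme of Koosis [11], and Rakhmanov [12] used constrained potentials to study polynomials bounded on a grid. Our comparison of Green functions follows Baernstein's star-function method [13]; see also [14]. The idea of concentrating an example at the ends of the window comes from [7].

**Outline.** Section II defines the extremal problem, and Section III constructs the examples. Section IV states the matching bounds, and Section V applies them to frequency initialization. Section VI concludes. The remaining proofs are in the Appendix.

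**Notation.** The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $\asymp$ means equality up to such constants. We write $\log_+=\max(\log,0)$. Frequencies are measured in bins, $x=M\omega\in\mathbb R/M\mathbb Z$. Put $e(x)=e^{2\pi ix/M}$, and write $F[x]=F(e(x))$ for a function on the unit circle. Integrals in $x$ run over one period unless a domain is shown, and $|X|$ is the length of a set $X$. A *cell* is an interval $[k,k+1]$ with $k\in\mathbb Z$. For rational $F$, put $F^\#(\zeta)=\overline{F(1/\bar\zeta)}$.

## II. Problem Description

Let $1\le S\le M$ and $0\le\mu\le1$. Denote by $\mathcal Y(M,S,\mu)$ the set of nonzero vectors

$$
y_m=\sum_j h_je^{-2\pi imx_j/M},\qquad m=0,\dots,M-1,
$$

with at most $S$ terms, arbitrary gains $h_j\in\mathbb C$, and distinct real frequencies $x_j$ at cyclic distance at least $\mu$ from each other. In the notation of [1], $\Delta_{\min}\ge\mu\Delta_{\rm dft}$. Define

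$$
Y(\zeta)=\frac1M\sum_{m=0}^{M-1}y_m\zeta^m,\qquad E=\frac{\|y\|_2^2}{M}.
$$

The numbers $Y[k]$ are the initial gain estimates of DMRA. By Parseval's identity,

$$
E=\sum_{k=0}^{M-1}|Y[k+\alpha]|^2\qquad\text{for every }\alpha\in\mathbb R. \tag{1}
$$

**Definition 1 (Energy-to-Peak Ratio).** For an integer $L\ge1$, let

$$
\kappa_L(y)=\frac{E}{\max_{x\in L^{-1}\mathbb Z}|Y[x]|^2},\qquad
\kappa_L(M,S,\mu)=\sup_{y\in\mathcal Y(M,S,\mu)}\kappa_L(y).
$$

For $L=\infty$, the maximum is over all real $x$.

Thus $1/\kappa_L(M,S,\mu)$ is the guaranteed peak share. The canonical grid has $L=1$, and we call a grid *refined* if $L\ge2$. We always have

$$
\kappa_\infty\le\kappa_L\le\kappa_1\le M. \tag{2}
$$

The identity $E=\sum_j\bar h_jY[x_j]$ gives $\kappa_\infty(y)\le S\|h\|_2^2/E$. Hence $\kappa_\infty$ can be much larger than $S$ only through cancellation between atoms. The effect of the separation will be measured by

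$$
\beta(\mu)=\frac{\pi\mu}{2}\cot\frac{\pi\mu}{2},\qquad\beta(0)=1.
$$

This function decreases on $[0,1]$, and $\beta(\mu)\asymp1-\mu$.

## III. Construction of Dense Clusters with Flat Spectra

Let $0<\mu\le1$. For $0\le t\le1$, define $\theta(t)\in[0,\pi]$ by

$$
\cos\theta(t)=\xi(t):=\frac{\sin(\pi\mu(\frac12-t))}{\sin(\pi\mu/2)}.
$$

An even or odd polynomial in $\xi$ of degree $d$ is a combination of the functions $e^{i\pi\mu kt}$ with $k=-d,-d+2,\dots,d$. Its samples at $t=m/M$ are therefore a sum of at most $d+1$ atoms on a lattice of spacing $\mu$.

### A. A Cluster of the Right Order

**Proposition 1.** *For $1\le S\le M$ and $0\le\mu\le1$,*

$$
\kappa_\infty(M,S,\mu)\ge c\min\{M,\;S+(1-\mu)S^2\}.
$$

*Proof.* The case $\mu=0$ follows from $\mu=1/2$. For $\mu>0$, put $n=\lceil S/4\rceil$, $B=n+(1-\mu)n^2$, and

$$
f(t)=\left(\frac{\sin n\theta(t)}{n\sin\theta(t)}\right)^4,\qquad y_m=f(m/M).
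$$

The function $f$ is an even polynomial in $\xi$ of degree $4n-4\le S-1$, so $y\in\mathcal Y(M,S,\mu)$. Also $f(t)=f(1-t)$. For $0\le t\le\frac12$,

$$
\sin^2\theta(t)=\frac{\sin(\pi\mu t)\sin(\pi\mu(1-t))}{\sin^2(\pi\mu/2)}\asymp t(1-\mu+t).
$$

Hence $n^2\sin^2\theta\le1$ for $t\le c/B$, and $n^2\sin^2\theta\ge cBt$ for $1/B\le t\le\frac12$. It follows that $f\ge(2/\pi)^4$ on $[0,c/B]$ and that $0\le f\le C(1+Bt)^{-2}$ on $[0,\frac12]$. Therefore

$$
\|y\|_2^2\ge c(1+M/B),\qquad\|y\|_1\le C(1+M/B).
$$

Since $|Y[x]|\le\|y\|_1/M$, we get $\kappa_\infty(y)\ge cM/(1+M/B)\ge c\min(M,B)$. ∎

### B. An Extremal Pulse

The exact constants need a particular pulse shape. Fix a smooth nonincreasing function $\psi$ on $[0,\infty)$, equal to $1$ near $0$ and supported in $[0,1)$. With $J_0$ the Bessel function, put

$$
\phi(s)=\int_0^1\psi(v)J_0(2\sqrt{vs})\,dv,\qquad
\Phi(r)=\phi(r^2)=\frac1\pi\int_{\mathbb R^2}\psi(|w|^2)e^{2irw_1}\,dw.
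$$

Then $\Phi$ is a real even Schwartz function with spectrum in $(-2,2)$. Plancherel's theorem in $\mathbb R^2$ gives $\int_0^\infty\phi^2=\int_0^1\psi^2$.

For $\operatorname{Re}z>0$, the Laplace transform of $J_0(2\sqrt{vs})$ is $z^{-1}e^{-v/z}$. Integrating by parts in $v$ and letting $z\to-iu$ gives

$$
\widehat\phi(u):=\int_0^\infty\phi(s)e^{ius}\,ds=1+\int_0^1\psi'(v)e^{-iv/u}\,dv\qquad(u\ne0).
$$

Since $\int|\psi'|=1$, it follows that

$$
|\widehat\phi(u)|\le2,\qquad|\operatorname{Im}\widehat\phi(u)|\le1\qquad(u\in\mathbb R). \tag{3}
$$

We use one pulse for refined grids. For the canonical grid we use two opposite pulses, one at each end of the window. By (3), this doubles the energy without raising the bound on the DFT values.

### C. Clusters Attaining the Sharp Constants

**Proposition 2.** *Fix $0\le\mu<1$. As $S\to\infty$ and $M/S^2\to\infty$,*

$$
\kappa_1(M,S,\mu)\ge\left(\tfrac12-o(1)\right)\beta(\mu)S^2,\qquad
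\kappa_\infty(M,S,\mu)\ge\left(\tfrac14-o(1)\right)\beta(\mu)S^2.
$$

*Proof.* The classes grow as $\mu$ decreases and $\beta$ is continuous, so we may assume $\mu>0$. Constants in this proof may depend on $\mu$ and $\psi$. Put $n=S-1$ and $B=\beta n^2$. By Poisson summation,

$$
p(\cos\theta)=\sum_{l\in\mathbb Z}\Phi\left(\frac{n(\theta+2\pi l)}2\right)
$$

defines a real polynomial $p$ of degree less than $n$. Set $f(t)=p(\xi(t))$ and

$$
f_-(t)=f(t)-f(1-t),\qquad
f_+(t)=\big(f(t)+f(1-t)\big)\frac{\sin(\pi\mu(1-t))}{\sin\pi\mu}.
$$

Since $\xi(1-t)=-\xi(t)$, both functions are combinations of $e^{i\pi\mu kt}$ with $k$ odd and $|k|\le n$. The vectors $y^\pm_m=f_\pm(m/M)$ thus have at most $S$ atoms, with separation at least $\mu$.

We have $\xi'(0)=-2\beta$ and $\xi'\le-2\beta$ on $[0,1]$. Hence $\theta(t)^2\ge4\beta t$, with asymptotic equality as $t\to0$. Consequently $f(s/B)\to\phi(s)$ for each $s\ge0$, and $|f(s/B)|\le C(1+s)^{-2}$ for $0\le s\le B$. Dominated convergence gives

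$$
B\int_0^1f_+^2\to\|\psi\|_2^2,\qquad B\int_0^1f_-^2\to2\|\psi\|_2^2.
$$

It also gives, uniformly in $x\in\mathbb R$ and $k\in\mathbb Z$,

$$
\begin{aligned}
B\int_0^1f_+(t)e^{2\pi ixt}\,dt&=\widehat\phi(2\pi x/B)+o(1),\\
B\int_0^1f_-(t)e^{2\pi ikt}\,dt&=2i\operatorname{Im}\widehat\phi(2\pi k/B)+o(1).
\end{aligned}
$$

It remains to pass to samples. The variation of $f$ is at most $\|\Phi'\|_1$, so $f_\pm$ have supremum and variation $O(1)$. The energy of $y^\pm$ therefore differs from $\int f_\pm^2$ by $O(1/M)=o(1/B)$. For $|x|\le M/2$,

$$
B\left|Y^\pm[x]-\int_0^1f_\pm(t)e^{2\pi ixt}\,dt\right|
\le C\min\left\{\frac{B+|x|}{M},\frac{B}{|x|}\right\}\le C\sqrt{B/M}=o(1).
$$

The first term in the minimum is the Riemann sum error, using $\|f_\pm\|_1\le C/B$. The second follows by summation and integration by parts, applied to the two terms separately.

By (3), $\kappa_1(y^-)\ge(\frac12-o(1))B\|\psi\|_2^2$ and $\kappa_\infty(y^+)\ge(\frac14-o(1))B\|\psi\|_2^2$. Finally, $\|\psi\|_2$ can be taken arbitrarily close to $1$. ∎

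## IV. Theoretical Analysis

Our main result is that no choice of frequencies and gains is asymptotically worse than these clusters.

**Theorem 1.** *For $1\le S\le M$ and $0\le\mu\le1$,*

$$
\kappa_1(M,S,\mu)\le\tfrac12\beta(\mu)S^2+CS^{3/2}, \tag{4}
$$

$$
\kappa_L(M,S,\mu)\le\tfrac14\beta(\mu)S^2+CS^{3/2}\sqrt{\log(4S)}\qquad(2\le L\le\infty). \tag{5}
$$

*For fixed $\mu<1$, as $S\to\infty$ and $M/S^2\to\infty$,*

$$
\kappa_1\sim\tfrac12\beta(\mu)S^2,\qquad\kappa_L\sim\tfrac14\beta(\mu)S^2\quad\text{uniformly in }2\le L\le\infty.
$$

Appendix C contains the proof. Near $\mu=1$ the error terms in (4) and (5) dominate, and a separate argument gives the correct order.

**Theorem 2.** *Let $1\le S\le M$ and $0\le\mu\le1$. For $2\le L\le\infty$,*

$$
\kappa_L(M,S,\mu)\asymp\min\{M,\;S+(1-\mu)S^2\}.
$$

*For $L=1$, the lower bound always holds, and the upper bound holds if $\mu=1$ or $\mu\le1-S^{-1/2}$.*

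Appendix D contains the proof.

Both proofs represent the DFT values as samples of a rational function $R$ of degree $S$ with poles on the unit circle. The first lemma bounds the energy by $\int\log_+|R|$.

**Lemma 1.** *There is a function $\Psi:\mathbb C\to\mathbb R$ with the following properties.*

*(i) $\Psi(q)=-q$ on $[0,1]$, and $\Psi(q)\le\frac12\log_+|q|+1$ on $\mathbb C$.*

*(ii) If $\operatorname{dist}(q,[0,1])\le d\le1$, then $\Psi(q)\le-\operatorname{Re}q+3|q|\sqrt d$.*

*(iii) If $F$ is rational, has no pole in $|\zeta|<1$, and $F(0)=0$, then $\int\Psi(F[x])\,dx\ge0$.*

The second lemma bounds the logarithmic integral in terms of poles and zeros.

**Lemma 2.** *Let $K\subset\mathbb R/M\mathbb Z$ be a finite union of nondegenerate closed intervals, whose complement $G$ satisfies $0<|G|\le M/2$. There are a number $0<b\le C|G|$ and a continuous function $T\ge0$, zero on $K$ and concave on each component of $G$, with the following properties.*

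*(i) $\int T=\pi b^2/2$ and $\max T\le C|G|$.*

*(ii) For every measurable $X$,*

$$
\int_XT\le\int_{-|X|/2}^{|X|/2}\sqrt{(b^2-x^2)_+}\,dx+\frac{\pi b^2|X|}{2M}.
$$

*(iii) With $|x-s|$ the cyclic distance, $\displaystyle\int_K\int_G\frac{T(x)}{|x-s|^2}\,dx\,ds\le\pi|G|$.*

*(iv) Let $F\not\equiv0$ be rational and finite at infinity, with all poles on the unit circle. If $|F[x]|\le1$ on $K$, then*

$$
\int_G\log|F[x]|\,dx\le\pi\sum_{F[x]=\infty}T(x)-\pi\sum_{F[x]=0}T(x),
$$

*where poles and zeros on the circle are counted with multiplicity.*

The lemmas are proved in Appendices A and B. Besides the basic properties of Green functions [15], we use four classical results.

- **Capacity** [15, Theorem 5.3.2]. A compact subset of the unit circle of arc length $a$ has logarithmic capacity at least $\sin(a/4)$.
- **Star function** [13, Theorem A]. Let $g$ be continuous and subharmonic on $\mathbb C$, and put $g^\star(re^{i\theta})=\sup\int_Zg(re^{it})\,dt$, the supremum being over $Z\subset[-\pi,\pi]$ of measure $2\theta$. Then $g^\star$ is continuous for $r>0$, $0\le\theta\le\pi$, and subharmonic in the upper half-plane.
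- **Spherical Spijker lemma** [16]. A rational function $F$ of degree $n$ satisfies $\int_\Gamma|F'|(1+|F|^2)^{-1}|d\zeta|\le\pi n$ on every circle $\Gamma$.
- **Kolmogorov's inequality** [17, Chapter 3]. If $F(\zeta)=\sum_jc_j/(1-\zeta/\zeta_j)$ with $|\zeta_j|=1$, then $|\{x:|F[x]|>t\}|\le CM\sum_j|c_j|/t$ for $t>0$.

## V. Consequences for Frequency Initialization

Without noise, Sparsity Selector A of [1] keeps the bins with $|Y[k]|^2\ge\gamma_aE/S^{\rm pri}$. Consider the same rule on the grid $L^{-1}\mathbb Z$. By Definition 1, it selects at least one point for every $y\in\mathcal Y(M,S,\mu)$ exactly when

$$
S^{\rm pri}\ge\gamma_a\,\kappa_L(M,S,\mu).
$$

Theorems 1 and 2 therefore have three consequences.

- **At or above the Rayleigh separation,** $S^{\rm pri}\ge C\gamma_aS$ guarantees a nonempty selection.
- **At any fixed $\mu<1$,** take $\gamma_a$ fixed and $S^{\rm pri}=O(S)$. Once $S$ and $M/S$ are large enough, the cluster of Proposition 1 gives an empty selection on every grid. The later stages of DMRA then have no atom to refine, although $M\ge2S$ samples determine the signal.
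- **In the asymptotic regime of Theorem 1,** the least admissible $S^{\rm pri}$ is $(\frac12+o(1))\gamma_a\beta(\mu)S^2$. For the separation $\mu=\frac12$ used in [1], this is $(\frac\pi8+o(1))\gamma_aS^2$. Refining the whole grid before thresholding halves it, whatever the refinement factor.

The quantity $1/\kappa_\infty(y)$ is also the largest fraction of the energy that one atom can fit. The theorems thus give the worst-case progress of the first step of a greedy method over the continuous dictionary.

These are worst-case statements over unrestricted gains. They do not conflict with the single-vector experiments of [1], where $M=100$ and (2) already rules out an empty noiseless selection.

## VI. Conclusion

We determined how small the spectral peak of $S$ noiseless sinusoids can be. For long records, the guaranteed share changes from order $S^{-1}$ to order $S^{-2}$ as the separation falls below one bin. For fixed $\mu<1$, large $S$ and $M\gg S^2$, equispaced clusters are asymptotically extremal, and refinement gains exactly a factor of two. The precise order on the canonical grid for $1-S^{-1/2}<\mu<1$, and the constants when $M$ is comparable to $S^2$, remain open here.

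## Appendix

### A. Proof of Lemma 1

Define

$$
\Psi(q)=\frac1{2\pi}\int_0^\pi(1-\cos u)\log\big(2|1-2q-\cos u|\big)\,du-\frac12.
$$

Write $1-2q=(\eta+\eta^{-1})/2$ with $\eta=e^{-t+iv}$ and $t\ge0$. Then

$$
2(1-2q-\cos u)=\eta^{-1}(1-\eta e^{iu})(1-\eta e^{-iu}).
$$

Expanding the logarithm in a cosine series gives $\Psi(q)=\frac12(\operatorname{Re}\eta-1+t)$.

For $q\in[0,1]$ we have $t=0$ and $\operatorname{Re}\eta=1-2q$. In general $e^t\le3+4|q|$. This proves (i).

Next, $|q|=\frac12(\cosh t-\cos v)$ and $\cosh t=|q|+|1-q|\le1+2d$. Hence

$$
\Psi(q)+\operatorname{Re}q=\tfrac12(t-\sinh t\cos v)\le\tfrac12(1-\cos v)\sinh t\le|q|\sqrt{8d},
$$

which proves (ii).

For (iii), Jensen's formula shows that the circle mean of $\log|1-2F-\cos u|$ is at least its value at the origin. Zeros and poles on the circle contribute nothing to that formula. Integrating against $1-\cos u\ge0$ shows that the mean of $\Psi(F)$ is at least $\Psi(0)=0$. ∎

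### B. Proof of Lemma 2

Let $\lambda$ be normalized arc length on the unit circle. Let $\nu$ be the equilibrium measure of $e(K)$, and $e^{-\tau}$ its capacity. The Green function with pole at infinity is

$$
g(\zeta)=\tau+\int\log|\zeta-w|\,d\nu(w).
$$

It is continuous, subharmonic and nonnegative, and it vanishes on $e(K)$. We have $\tau=g(0)>0$, and the mean of $g$ on $|\zeta|=r$ is $\tau+\log_+r$. Since $g(\zeta)-\log|\zeta|=g(1/\bar\zeta)$, also $g(\zeta)\ge\log_+|\zeta|$. Set

$$
T(x)=\frac M\pi g[x],\qquad b=\frac M\pi\sqrt{2\tau}.
$$

Then $\int T=\pi b^2/2$. Concavity of $T$ on the gaps follows from that of $\log|\sin|$ between its zeros. The capacity bound gives $e^{-\tau}\ge\cos(\pi|G|/2M)$, so $b\le C|G|$. The bound on $\max T$ will follow from (ii) by shrinking $X$ to a point.

*Proof of (ii).* Choose $a\in(0,\pi)$ with $\cos(a/2)=e^{-\tau}$. The arc $\Gamma=\{e^{i\theta}:a\le|\theta|\le\pi\}$ has capacity $e^{-\tau}$. Its Green function $g_0$ satisfies

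$$
\cosh g_0(e^{i\theta})=e^\tau\cos(\theta/2)\qquad(|\theta|\le a).
$$

The function $W(re^{i\theta})=\int_{-\theta}^\theta g_0(re^{it})\,dt$ is harmonic in the upper half-plane minus $\Gamma$, because there the arc of integration avoids $\Gamma$. On this domain $g^\star-W$ is subharmonic. It is bounded, since $g-\log_+|\zeta|$ and $g_0-\log_+|\zeta|$ are bounded.

On the positive axis, $g^\star=W=0$. On the negative axis, both equal $2\pi(\tau+\log_+r)$. On $\Gamma$, we have $W=2\pi\tau\ge g^\star$. The maximum principle for bounded functions, which allows the exceptional points $0$ and $\infty$, gives $g^\star\le W$.

For $|\theta|\le a$, put $\ell=\log\cosh g_0(e^{i\theta})\le\tau-\theta^2/8$. Differentiation shows that $\log\cosh s\ge\sqrt{1+s^2}-1$ for $s\ge0$. Hence

$$
g_0(e^{i\theta})\le\sqrt{2\ell}+\ell\le\sqrt{(2\tau-\theta^2/4)_+}+\tau.
$$

The final bound is trivial on $\Gamma$. Taking $r=1$ in $g^\star\le W$ and substituting $\theta=2\pi x/M$ proves (ii).

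*Proof of (iii).* For $|w|=1$ and $0<\rho<1$,

$$
-\rho\,\partial_\rho g(\rho w)=\tfrac12\big(\mathcal P\nu(\rho w)-1\big),
$$

where $\mathcal P\nu\ge0$ is the Poisson integral of $\nu$ and has mean $1$. Integrating over $e(K)$, and then in the radius, gives

$$
\int_{e(K)}g(\rho w)\,d\lambda(w)\le\frac{|G|}{2M}\log\frac1\rho.
$$

Write $g(\rho w)$ as the Poisson integral of its boundary values and divide by $1-\rho$. Fatou's lemma yields

$$
\int_{e(K)}\int\frac{2g(\zeta)}{|\zeta-w|^2}\,d\lambda(\zeta)\,d\lambda(w)\le\frac{|G|}{2M}.
$$

Now use $|e(x)-e(s)|\le2\pi|x-s|/M$.

*Proof of (iv).* The measures $\nu$ and $\lambda$ are the harmonic measures at infinity of the complement of $e(K)$ and of the exterior disc. By domain monotonicity, $\nu\ge\lambda$ on $e(K)$. Since $\log|F|\le0$ there,

$$
\frac1M\int_G\log|F[x]|\,dx\le\int\log|F|\,d(\lambda-\nu).
$$

Factor $F$ into linear factors. A pole $z$ contributes $g(z)-\tau$ to the right side, and a finite zero $z$ contributes $\tau-(g(z)-\log_+|z|)$. There are no more finite zeros than poles, so the terms in $\tau$ have nonpositive sum. Because $g(z)\ge\log_+|z|$, we may also discard the zeros off the circle. This gives (iv). ∎

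### C. Proof of Theorem 1

By Proposition 2 and (2), it suffices to prove (4) and (5). We make four reductions.

- The bounds increase with $S$, so let $S$ be the actual number of atoms.
- By (2), assume $M\ge2S^{3/2}$.
- Distinct frequencies have positive separation and $\beta\le\beta(0)$, so assume $\mu>0$.
- A common shift of the frequencies preserves separation, and $\kappa_L(y)$ is continuous in $y$. So assume that every $x_j$ is irrational.

Normalize $y$ so that $\max_{x\in L^{-1}\mathbb Z}|Y[x]|=1$. We must bound $E$.

**(a) Rational form of the spectrum.** With $z_j=e(-x_j)$, summing geometric series gives $Y=U-\zeta^MV$, where

$$
U(\zeta)=\frac1M\sum_j\frac{h_j}{1-z_j\zeta},\qquad
V(\zeta)=\frac1M\sum_j\frac{h_jz_j^M}{1-z_j\zeta}.
$$

For a rational grid point $\alpha$, put

$$
R_\alpha=U-e^{2\pi i\alpha}V,\qquad Q_\alpha=R_\alpha R_\alpha^\#.
$$

The function $Q_\alpha$ has degree $2S$, has double poles at the points $e(x_j)$, and vanishes at $0$ and $\infty$. On the circle it equals $|R_\alpha|^2$. Moreover, $Q_\alpha[k+\alpha]=|Y[k+\alpha]|^2\le1$ for all integers $k$.

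If $Q_\alpha$ exceeds $1$ in an interval $(k+\alpha,k+\alpha+1)$, it takes every value slightly above $1$ at least twice there. So $\{Q_\alpha>1\}$ lies in at most $S$ such intervals.

Each level is attained at most $2S$ times, so $\min(Q_\alpha,1)$ has total variation at most $2S$. Viewing (1) as a Riemann sum gives

$$
\left|E-\int\min(Q_\alpha[x],1)\,dx\right|\le2S. \tag{6}
$$

Define $\Lambda=\int\log_+|R_0[x]|\,dx$. Lemma 1(i) and (iii) give $\int_{\{Q_0\le1\}}Q_0\le\Lambda+S$. Together with (6),

$$
E\le\Lambda+4S. \tag{7}
$$

This step did not use the assumption $M\ge2S^{3/2}$.

**(b) The logarithmic integral.** We prove

$$
\Lambda\le\tfrac12\beta(\mu)S^2+CS^{3/2}. \tag{8}
$$

Call a cell *high* if $Q_0$ exceeds $2$ somewhere in it. There is at least one high cell, and there are at most $S$. Apply Lemma 2 with $K$ the union of the other cells.

For $1<q<2$, the function $(Q_0-q)/2$ has modulus at most $1$ on $K$. It has at least two zeros inside each high cell. Apply Lemma 2(iv) and average over $q$, using

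$$
\int_1^2\log|s-q|\,dq\ge\log_+s-C\qquad(s\ge0).
$$

Since $\int_K\log_+Q_0\le S\log2$, we obtain

$$
\Lambda\le\pi\sum_jT(x_j)-\pi\sum_{I\text{ high}}\min_IT+CS.
$$

Let $X$ be the union of the intervals of length $\mu$ centered at the $x_j$. Their interiors are disjoint, so $|X|=\mu S$. Replacing point values of $T$ by interval averages costs at most $\operatorname{Var}T$ in each sum. Hence

$$
\Lambda\le\pi\left(\frac1\mu\int_XT-\int T\right)+2\pi\operatorname{Var}T+CS. \tag{9}
$$

Let the components of $G$ be $(k_l,k_l+d_l)$, and let $H_l$ be the maximum of $T$ on the $l$-th one. Concavity gives

$$
\sum_lH_ld_l\le2\int T\le CS^2,\qquad T(k_l+t)\ge\frac{H_lt}{d_l}\quad(0\le t\le\tfrac12).
$$

Each cell $[k_l-1,k_l]$ lies in $K$. Restricting Lemma 2(iii) to $s$ in this cell and $x\in(k_l,k_l+\frac12)$ gives $\sum_lH_l/d_l\le CS$. By Cauchy–Schwarz,

$$
\operatorname{Var}T=2\sum_lH_l\le CS^{3/2}.
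$$

By Lemma 2(i) and (ii), the bracket in (9) is at most $D(b)+CS^3/M$, where

$$
D(b)=\frac1\mu\int_{-\mu S/2}^{\mu S/2}\sqrt{(b^2-x^2)_+}\,dx-\frac{\pi b^2}2.
$$

We have $D'(b)=b\left(\frac2\mu\arcsin\min\{1,\frac{\mu S}{2b}\}-\pi\right)$. Thus $D$ is largest at $b=\mu S/(2\sin(\pi\mu/2))$, where it equals $\frac14\mu S^2\cot(\pi\mu/2)$. Since $S^3/M\le S^{3/2}$, this proves (8). With (7), it proves (4).

**(c) Refined grids.** As $\kappa_\infty\le\kappa_2$, assume $2\le L<\infty$. Parts (a) and (b) still apply, so $E\le CS^2$.

The function $e^{-\pi i(M-1)x/M}Y[x]$ has exponential type less than $\pi$, and every real $x$ is within $\frac14$ of the grid. Bernstein's inequality gives $\sup|Y|\le1+\frac\pi4\sup|Y|$ on the circle. Therefore

$$
|Y(\zeta)|\le5,\qquad|\zeta^MY^\#(\zeta)|\le5\qquad(|\zeta|\le1). \tag{10}
$$

Use the shifts $\alpha\in\{0,\frac12\}$ if $L$ is even, and $\alpha\in\{0,\frac{L-1}{2L},\frac{L+1}{2L}\}$ if $L$ is odd. There are convex weights $t_\alpha$ with $\sum t_\alpha e^{2\pi i\alpha}=0$. Put

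$$
Q=\sum_\alpha t_\alpha Q_\alpha=UU^\#+VV^\#,\qquad P=VU^\#.
$$

Outside a union $X_0$ of at most $3S$ unit intervals, all these $Q_\alpha$ are at most $1$. There we have $0\le Q\le1$ and $|P|\le Q/2$.

The factor of two comes from the identity

$$
F:=Q-2\zeta^MP=YU^\#-\zeta^MY^\#V.
$$

By (10), $|F|\le10N$ in the disc, where $N=\max(|U^\#|,|V|)$. Thus $F$ obeys a bound linear in $N$, although $Q$ is quadratic in $U$ and $V$. We apply Lemma 1 to $F(\rho\zeta)$, where $\rho^M=1/(4S)$.

On the circle, $(\zeta^M-1)V=R_0-Y$ and $U=Y+\zeta^MV$. Hence $N\le(|R_0|+15)/|\zeta^M-1|$. Also $N\le1$ off $X_0$, and $\log_+(1/|e^{2\pi ix}-1|)$ has bounded integral on a unit interval. Since $\log_+N$ is subharmonic with only logarithmic singularities on the circle,

$$
\int\log_+N(\rho e(x))\,dx\le\int\log_+N[x]\,dx\le\Lambda+CS. \tag{11}
$$

Let $\chi(x)$ be the spherical distance between $Q(\rho e(x))$ and $Q[x]$, plus the same distance for $P$. Both functions have degree at most $2S$. Integrating the spherical Spijker lemma over radii in $[\rho,1]$ gives

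$$
\int\chi\le CSM\log(1/\rho)=CS\log(4S).
$$

For a small absolute constant $c_0$, put $X_1=X_0\cup\{\chi>c_0\}$. Then $|X_1|\le CS\log(4S)$, and (6) gives

$$
E-2S-|X_1|\le\int_{X_1^c}Q\le E+2S\le CS^2. \tag{12}
$$

Off $X_1$, the spherical distances above are comparable to Euclidean ones. Thus

$$
d(x):=|F(\rho e(x))-Q[x]|\le C\chi(x)+\frac{Q[x]}{4S}\le1,
$$

and $\int_{X_1^c}d\le CS\log(4S)$. By Lemma 1(i) and (ii),

$$
\Psi(F(\rho e(x)))\le
\begin{cases}
-Q+4d+3Q\sqrt d,&x\notin X_1,\\
\frac12\log_+N(\rho e(x))+C,&x\in X_1.
\end{cases}
$$

The left side has nonnegative integral by Lemma 1(iii). Cauchy–Schwarz and $Q^2\le Q$ give $\int_{X_1^c}Q\sqrt d\le CS^{3/2}\sqrt{\log(4S)}$. Using (11) and (12), we conclude that

$$
E\le\tfrac12\Lambda+CS^{3/2}\sqrt{\log(4S)}.
$$

Together with (8), this proves (5). ∎

### D. Proof of Theorem 2

The lower bounds follow from Proposition 1 and (2), and the upper bound $M$ is part of (2).

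**(a) Counting shared cells.** Suppose that $y$ has $S$ atoms at irrational positions, which occupy exactly $S-r$ cells. We claim that

$$
\kappa_1(y)\le CS(1+r). \tag{13}
$$

Normalize $\max_k|Y[k]|=1$, and use $R_0$ and $\Lambda$ from Appendix C(a). By (2), we may assume that $M/S$ exceeds a large absolute constant. By (7), it suffices to bound $\Lambda$.

Choose one atom from each occupied cell and number these $j=1,\dots,S-r$. Write $x_j=k_j+\delta_j$ with $k_j\in\mathbb Z$ and $0<\delta_j<1$, and put $\delta=\sum\delta_j\le S$. Define

$$
\Pi(\zeta)=\prod_{j\le S-r}\frac{\zeta-e(x_j)}{\zeta-e(k_j)}
=1+\sum_{j\le S-r}\frac{w_j}{1-\zeta/e(k_j)}.
$$

The coefficients are

$$
w_j=2i\,e(\delta/2)\sin\frac{\pi\delta_j}M
\prod_{l\ne j}\frac{\sin(\pi(k_j-x_l)/M)}{\sin(\pi(k_j-k_l)/M)}.
$$

Every ratio in the product is positive, because the intervals $[k_l,x_l]$ are disjoint. So the $w_j$ have a common argument, and

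$$
\sum_j|w_j|=|\Pi(0)-1|=|e(\delta)-1|\le\frac{2\pi S}M.
$$

Exchanging the two endpoints of each interval gives the same bound for the coefficients of $\Pi^{-1}-1$.

Since $R_0\Pi$ vanishes at infinity, partial fractions give

$$
R_0\Pi=Z_1+Z_2,\qquad Z_1(\zeta)=\sum_{j\le S-r}\frac{w_jR_0[k_j]}{1-\zeta/e(k_j)}.
$$

Here $Z_2$ vanishes at infinity, and its only poles are the $r$ remaining simple poles of $R_0$. As $|R_0[k_j]|\le1$, Kolmogorov's inequality applies to each $Z\in\{\Pi-1,\Pi^{-1}-1,Z_1\}$ and gives

$$
|\{|Z|>t\}|\le CS/t,\qquad\text{hence}\qquad\int\log_+|Z|\le CS. \tag{14}
$$

Outside a set of length $CS$, we therefore have $|R_0|\le1$, $|\Pi|\le2$ and $|Z_1|\le1$, and so $|Z_2|\le3$.

If $r=0$, then $Z_2=0$. Otherwise, apply Lemma 2 with $K$ equal to $\{|Z_2|\le3\}$ less its isolated points. Parts (i) and (iv) give

$$
\int\log_+|Z_2/3|\le\pi r\max T\le CrS. \tag{15}
$$

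Finally, $R_0=\Pi^{-1}(Z_1+Z_2)$ implies

$$
\log_+|R_0|\le\log_+|\Pi^{-1}-1|+\log_+|Z_1|+\log_+|Z_2/3|+C.
$$

Integrate over $\{|R_0|>1\}$, which has length at most $S$. By (14) and (15), $\Lambda\le CS(1+r)$. This proves (13).

**(b) The canonical grid.** If $\mu=1$, an arbitrarily small common shift makes the positions irrational, and then $r=0$. By (13) and continuity, $\kappa_1\le CS$. If $\mu\le1-S^{-1/2}$, then (4) gives $\kappa_1\le C(1-\mu)S^2$.

**(c) Refined grids.** Shift all frequencies by a common amount chosen uniformly from $[0,1]$. This does not change $\kappa_\infty(y)$, and the positions are almost surely irrational.

The number $r$ counts the gaps between cyclically consecutive atoms that contain no integer. Each gap has length at least $\mu$, so it contains no integer with probability at most $1-\mu$. Some shift therefore has irrational positions and $r\le(1-\mu)S$. By (2) and (13),

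$$
\kappa_\infty(y)\le C\big(S+(1-\mu)S^2\big).
$$

The argument for (10) gives $\kappa_L(y)\le25\,\kappa_\infty(y)$ for every $L\ge2$, which completes the proof. ∎
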